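# On the exact resolution of layered threshold networks with bounded integer weights in the unit cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how close two classes may come before a strictly layered threshold network, with integer weights and thresholds in $[-p,p]$, can fail to separate them. For patterns in $[-1/2,1/2]^n$, Draghici (2002) showed that a Euclidean distance of $\max\{1/p,\sqrt n/(2p)\}$ between the classes is sufficient. We prove that, for every $n$ and every $p\ge2$, the exact value is
$$\max\left\{\frac1p,\ \frac{\sqrt n}{4p+2}\right\}.$$
Every problem with this separation is solvable, and every smaller separation admits an unsolvable problem. We also obtain the exact value for $p=1$, for every norm, and for every cube $[-l,l]^n$ with $1/l$ an integer. For each other $l<1$, we obtain it for all sufficiently large $p$. Finally, we show that the worst case is rare. If one class consists of $m$ uniformly distributed patterns in the unit cube, the range $p=\lceil 9(m/(\varepsilon d))^{1/(n+1)}\rceil$ suffices, with probability at least $1-\varepsilon$, to separate it from all points of the cube at distance at least $d$. The exponent of $d$ is optimal.

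*Keywords:* Integer weights; Threshold networks; Hyperplane arrangements; Farey fractions

## 1. Introduction

The classical approximation theorems for neural networks, such as that of Cybenko (1989), allow arbitrary real weights. A circuit offers only finitely many weight values, and each additional bit has a cost. For threshold units, this restriction cannot always be compensated by a larger network. If no available first-layer unit distinguishes two patterns, the later layers cannot distinguish them either.

A designer who knows the distance between the classes therefore needs to know the smallest weight range that guarantees a solution. Draghici (2002) gave a sufficient range and observed that smaller ranges can work in experiments. The aim of this paper is to find the exact worst-case range and to prove how much smaller it becomes for patterns in random positions. Table 1 summarizes the results.

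**Table 1.** Euclidean distance between the classes that guarantees a solution. The networks are strictly layered threshold networks with integer weights and thresholds in $[-p,p]$.

| Domain and assumptions | Distance | Status | Reference |
|---|---|---|---|
| $[-\frac12,\frac12]^n$ | $\max\{\frac1p,\frac{\sqrt n}{2p}\}$ | Sufficient | Draghici (2002) |
| $[-\frac12,\frac12]^n$, $p\ge2$ | $\max\{\frac1p,\frac{\sqrt n}{4p+2}\}$ | Exact | Proposition 1 |
| Euclidean unit ball | $\frac1p$ | Exact | Proposition 1 |
| $[-l,l]^n$, $\frac1r<l<\frac1{r-1}$, integer $r\ge2$, $p\ge p_0(l)$ | $\max\{\frac1p,\frac{\sqrt n}{r(rp-1)}\}$ | Exact | Proposition 2 |
| $[-\frac12,\frac12]^n$, one class of $m$ uniform random patterns | $\frac m\varepsilon(\frac9p)^{n+1}$ | Sufficient with probability $\ge1-\varepsilon$ | Proposition 3 |

## 2. Existing work

Draghici and Sethi (1997) proposed $1/p$ as a sufficient distance between classes. Beiu, Draghici and De Pauw (1999) studied the number of bits needed by networks with limited integer weights. The result closest to ours is Proposition 1 of Draghici (2002). It cuts cubes of side $1/p$ into simplexes and obtains the sufficient distance $\max\{1/p,\sqrt n/(2p)\}$. The first term is printed there as $l$, and we read it as $1/p$, its value in the proof. We know of no smaller published bound for the unit cube.

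More recent work on separated patterns concerns mainly the number of units and connections (Vershynin, 2020; Rajput, Sreenivasan, Papailiopoulos, & Karbasi, 2021), or the number of random hyperplanes needed to produce small cells (Dirksen & Mendelson, 2018). Those constructions use real parameters in the first layer.

Sign patterns of bounded integer forms also occur in other fields. Frank and Tardos (1987) replace a vector by an integer vector with the same sign pattern. Abou-Jaoudé (2013) describes the shapes of the cells cut from the unit square by lines with bounded integer normals and unrestricted integer offsets.

The closest technique comes from weighted voting. Following Kurz, Napel and Nohn (2014), Kurz (2018, Lemma 4.1) proves the following. Let $a,b$ be probability vectors and $0<q<1$. If every set of $a$-weight at least $q$ has $b$-weight at least $q$, then $\|a-b\|_1\le2\|a\|_\infty/\min\{q,1-q\}$. Applied with $q=1/2$ to $2p$ copies of each homogeneous coordinate, this would give the sufficient distances $\max\{2,\sqrt n\}/p$ in the unit cube and $2/p$ in the unit ball.

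That proof sorts the coordinates by their ratios, as in Dantzig's (1957) solution of the fractional knapsack problem. Our Lemma 2 uses the same ordering. The exact constants come from normalizing at the coordinate where the ordering splits. Our Lemma 3 is related to the exponential density of random subset sums (Lueker, 1998), and uses Fourier inversion as in the study of random partitions (Borgs, Chayes, & Pittel, 2001).

## 3. Definitions and notation

A *unit* with inputs $t_i$ outputs $1$ if $w_0+\sum_iw_it_i>0$, and $0$ otherwise. A *$p$-network* is a finite feedforward network of such units, with one output, in which all weights $w_i$ and thresholds $w_0$ are integers in $[-p,p]$. It is strictly layered, so each unit reads only the preceding layer. Throughout, $n$ and $p$ are positive integers.

A *problem* in $\Omega\subseteq\mathbb R^n$ is a pair of classes $C_0,C_1\subseteq\Omega$, finite or not. It is *solvable* if some $p$-network outputs $i$ on $C_i$ for $i=0,1$. It is *$d$-separated* if any two patterns of opposite classes are at distance at least $d>0$. Distances are Euclidean unless stated otherwise.

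We write $B_1$ and $B_\infty$ for the closed unit balls of $\|\cdot\|_1$ and $\|\cdot\|_\infty$ in $\mathbb R^n$, and $H_l=[-l,l]^n$. For patterns $x,y$, put $X=(1,x)$ and $Y=(1,y)$, with coordinates indexed from $0$ to $n$. Let $\mathcal W_k=\{-k,\dots,k\}^{n+1}$.

**Definition.** Two patterns are *indistinguishable*, written $x\sim_py$, if
$$\operatorname{sgn}(W\cdot X)=\operatorname{sgn}(W\cdot Y)\qquad\text{for all }W\in\mathcal W_p,$$
where the sign takes values in $\{-1,0,1\}$. We put
$$D_p(\Omega)=\{y-x:\ x,y\in\Omega,\ x\sim_py\}.$$
The supremum of a norm over $D_p(\Omega)$ is the *resolution* in $\Omega$ for that norm.

Since $\mathcal W_p=-\mathcal W_p$, the relation $x\sim_py$ says exactly that every available first-layer unit has the same output on $x$ and $y$. It implies that $x_i$ and $y_i$ have the same sign. It is preserved if, in both patterns, we negate a coordinate, delete a coordinate, or append a zero coordinate.

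**Definition.** For an integer $k\ge0$, the *covering radius* of $x$ is
$$\rho_k(x)=\max_{|t|\le1/2}\ \min_{U\in\mathcal W_k}|t-U\cdot X|.$$

This function is continuous in $x$ and is at most $1/2$. It is unchanged by negating coordinates or deleting zero coordinates.

## 4. General considerations

Two families of indistinguishable patterns will provide all our worst-case lower bounds.

The first lies near the origin:
$$ta\sim_pa\qquad\text{whenever }\|a\|_1<1/p\text{ and }0<t\le1.\tag{1}$$
Indeed, for $(w_0,w)\in\mathcal W_p$ we have $|w\cdot a|<1$. The sign of $w_0+t\,w\cdot a$ is therefore that of $w_0$ if $w_0\ne0$, and that of $w\cdot a$ otherwise.

The second lies along the diagonals. Fix $\sigma\in\{-1,1\}^n$. Unless it is identically zero, the function $w_0+t\,w\cdot\sigma$ can vanish at $t>0$ only when $1/t$ is a fraction with denominator at most $p$. For an integer $r$, no such fraction lies in $(r,r+1/p)$ or in $(r-1/p,r)$. Hence the patterns $t\sigma$ are mutually indistinguishable as $t$ ranges over
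$$\left(\frac p{rp+1},\frac1r\right),\quad\text{of length }\frac1{r(rp+1)}\qquad(r\ge1).\tag{2}$$
The same holds as $t$ ranges over
$$\left(\frac1r,\frac p{rp-1}\right),\quad\text{of length }\frac1{r(rp-1)}\qquad(r\ge2).\tag{3}$$

Under the hypotheses of Propositions 1(b) and 2, we shall show that every difference of indistinguishable patterns lies in the closed convex hull of the differences given by these families. This treats all norms at once.

## 5. Main results

### 5.1. Theoretical limits

Two lemmas precede the main result. The first is the usual AND–OR construction, arranged so that the later thresholds also stay in range.

**Lemma 1.** *A problem is solvable if and only if no $x\in C_0$ and $y\in C_1$ satisfy $x\sim_py$. In that case two hidden layers suffice, with all weights and thresholds after the first layer in $\{-1,0,1\}$.*

**Proof.** Indistinguishable patterns produce the same first-layer outputs, so the condition is necessary.

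For the converse, place in the first layer one unit $h_W$ for each $W\in\mathcal W_p$, together with $|\mathcal W_p|$ additional units of constant output $1$. For each set $P$ of the form $\{W:h_W(y)=1\}$ with $y\in C_1$, create a second-layer unit with weighted sum
$$1-|P|+\sum_{W\in P}h_W-\sum_{W\notin P}h_W.$$
The term $-|P|$ is supplied by $|P|$ constant units, each with weight $-1$. This unit fires exactly when $\{W:h_W=1\}=P$, which never happens on $C_0$. The output unit computes the OR of the second layer. ∎

**Lemma 2.** *Let $x\sim_py$. There is an index $j\in\{0,\dots,n\}$ with $X_j\neq0$ such that, for $\lambda=X_j/Y_j>0$ and $V=\lambda Y-X$,*
$$p\|V\|_1<|X_j|.\tag{4}$$
*If $\|x\|_\infty\le1$, the same vector satisfies*
$$(p-2k)\|V\|_1\le2\rho_k(x)\qquad\text{for every integer }0\le k<p/2.\tag{5}$$

**Proof.** After negating coordinates and deleting zero coordinates, we may assume that all $X_i$ and $Y_i$ are positive. Order the indices by nondecreasing $Y_i/X_i$. Let $j$ be the first index at which the running sum of the $X_i$ reaches at least half of their total.

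Let $L$ and $R$ be the sums of the $X_i$ strictly before and strictly after $j$. Neither exceeds half of $L+X_j+R$, so $|L-R|\le X_j$. Define $S\in[-1,1]^{n+1}$ by
$$S_i=-1\ \text{ before }j,\qquad S_j=\frac{L-R}{X_j},\qquad S_i=1\ \text{ after }j.$$
We have $V_i\le0$ before $j$, $V_j=0$, and $V_i\ge0$ after $j$. Consequently,
$$S\cdot X=0,\qquad S\cdot V=\|V\|_1.$$
If $W\in\mathcal W_p$ and $W\cdot X\le0$, then $\lambda W\cdot Y\le0$ by indistinguishability. This can be written as
$$W\cdot V\le-W\cdot X.\tag{6}$$

To prove (4), let $\theta\in[0,1)$ be the fractional part of $pS_j$. Put $W=pS-\theta e_j$, where $e_j$ is the $j$th coordinate vector. Then $W\in\mathcal W_p$, $W\cdot X=-\theta X_j\le0$ and $W\cdot V=p\|V\|_1$. By (6), $p\|V\|_1\le\theta X_j<X_j$.

To prove (5), write $\rho=\rho_k(x)$ and let $\theta$ now be the fractional part of $(p-k)S_j$. The number $t=\theta X_j-\rho$ is at least $-1/2$. If $t>1/2$, then $\theta>0$, and we replace $\theta$ by $\theta-1$. This decreases $t$ by $X_j\le1$ and makes it negative. In either case,
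$$|t|\le1/2,\qquad(p-k)S-\theta e_j\in\mathcal W_{p-k}.$$
Choose $U\in\mathcal W_k$ with $|U\cdot X-t|\le\rho$, and put $W=(p-k)S-\theta e_j+U\in\mathcal W_p$. Then
$$-2\rho\le W\cdot X\le0,\qquad W\cdot V\ge(p-k)\|V\|_1-k\|V\|_1.$$
Now (6) gives (5). ∎

We shall write $V=(V_0,V')$, so that $V_0=\lambda-1$ and $V'=\lambda y-x$. Thus
$$y-x=V'-V_0\,y.\tag{7}$$

**Proposition 1.** *Let $n,p\ge1$ and $0<l\le1$, and put*
$$K=\operatorname{conv}\left[\left(\frac1pB_1\cap lB_\infty\right)\cup\frac{l^2}{p+l}B_\infty\right].$$

*(a) The set $D_p(H_l)$ lies in the interior of $K$.*

*(b) If $1/l$ is an integer, the closed convex hull of $D_p(H_l)$ equals $K$. In that case, for any norm, all $d$-separated problems in $H_l$ are solvable if and only if $d\ge\max_{v\in K}\|v\|$.*

*(c) For the Euclidean norm and $p\ge2$, all $d$-separated problems in $[-1/2,1/2]^n$ are solvable if and only if*
$$d\ge\max\left\{\frac1p,\frac{\sqrt n}{4p+2}\right\}.\tag{8}$$
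*For $p=1$, the corresponding value is $\max\{1/\sqrt2,\sqrt n/6\}$ if $n\ge2$, and $1/2$ if $n=1$.*

*(d) All $d$-separated problems in the Euclidean unit ball are solvable if and only if $d\ge1/p$.*

**Proof.** (a) Let $x\sim_py$ in $H_l$, and take $j$ from Lemma 2.

Suppose first that $j=0$. Then $\lambda=1$, and (4) gives $\|y-x\|_1<1/p$. Since $x_i$ and $y_i$ have the same sign, we also have $\|y-x\|_\infty<l$. Hence $y-x$ is interior to $K$.

Suppose next that $j\ne0$. Inequality (4) is equivalent to $\|Y/Y_j-X/X_j\|_1<1/p$, which is symmetric in $x$ and $y$. Since $K=-K$, we may exchange the patterns if necessary and assume $\lambda=1-\eta$ with $\eta\ge0$. Then $|X_j|=\lambda|y_j|\le(1-\eta)l$, so
$$p\,(\eta+\|V'\|_1)<(1-\eta)l.$$
Equivalently, $\frac pl\|V'\|_1+\frac{p+l}l\eta<1$. As $\|\eta y\|_\infty\le\eta l$, we obtain
$$\frac pl\|V'\|_1+\frac{p+l}{l^2}\|\eta y\|_\infty<1.$$
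By (7), $y-x=V'+\eta y$. It is therefore interior to the convex hull of $\frac lpB_1$ and $\frac{l^2}{p+l}B_\infty$. This hull lies in $K$, because $l\le1\le p$.

(b) By (1), the closure of $D_p(H_l)$ contains $\frac1pB_1\cap lB_\infty$. By (2) with $r=1/l$, it contains every vertex of $\frac{l^2}{p+l}B_\infty$. Together with (a), this identifies its closed convex hull as $K$.

By convexity, the supremum of a norm over $D_p(H_l)$ equals its maximum over $K$. The supremum is not attained, since a nonzero interior point of $K$ can be dilated within $K$. If $d$ is at least this maximum, Lemma 1 solves every $d$-separated problem. If $d$ is smaller, some indistinguishable pair is at distance greater than $d$. Giving its members opposite labels produces an unsolvable problem.

(c) Take $l=1/2$, so that $l^2/(p+l)=1/(4p+2)$. For $p\ge2$, we have $\frac1pB_1\subseteq\frac12B_\infty$, and (8) follows. For $p=1$, every $a\in B_1\cap\frac12B_\infty$ satisfies $\|a\|_2^2\le\|a\|_1\|a\|_\infty\le1/2$. Equality holds at $(1/2,1/2,0,\dots,0)$ when $n\ge2$. When $n=p=1$, we have $K=[-1/2,1/2]$.

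(d) For indistinguishable patterns in the unit ball, (7) and (4) give
$$\|y-x\|_2\le\|V'\|_1+|V_0|<1/p.$$
By (1), distances arbitrarily close to $1/p$ occur along a coordinate axis. Lemma 1 completes the proof. ∎

For $d<1/2$, the smallest range that solves all $d$-separated problems in the unit cube is therefore exactly
$$p=\left\lceil\max\left\{\frac1d,\ \frac{\sqrt n}{4d}-\frac12\right\}\right\rceil.\tag{9}$$

### 5.2. Further considerations

When $1/l$ is not an integer, Proposition 1(a) still gives a sufficient distance. The exact answer, for large $p$, is governed by the intervals (3).

We use one classical fact about Farey fractions (Hardy & Wright, 1979, Theorems 28 and 30). Consecutive reduced fractions with denominators at most $p$ differ by $1/(bb')$, where their denominators $b,b'$ satisfy $b+b'>p$.

**Proposition 2.** *Let $r\ge2$ be an integer and $1/r<l<1/(r-1)$. There is a number $p_0(l)$ such that, for every $p\ge p_0(l)$ and every $n$, the closed convex hull of $D_p(H_l)$ is*
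$$K'=\operatorname{conv}\left[\frac1pB_1\cup gB_\infty\right],\qquad g=\frac1{r(rp-1)},$$
*and $D_p(H_l)$ lies in its interior. For these $p$ and any norm, all $d$-separated problems in $H_l$ are solvable if and only if $d\ge\max_{v\in K'}\|v\|$. For the Euclidean norm, this value is $\max\{1/p,\,g\sqrt n\}$.*

**Proof.** For large $p$, both $1/p$ and $p/(rp-1)$ are at most $l$. Then (1) and (3) show that the closed convex hull contains $K'$. As in Proposition 1(b), it remains to prove the assertion about the interior.

Suppose that, along a sequence $p\to\infty$, there are patterns $x\sim_py$ in $H_l$, in dimensions that may depend on $p$, such that $v=y-x$ is not interior to $K'$. We shall fix the dimension, identify the limit of the patterns, and then obtain a contradiction by rounding a real weight vector.

*Fixing the dimension.* The polar of $K'$ is
$$\{c:\ \|c\|_\infty\le p,\ \|c\|_1\le1/g=r^2p-r\},$$
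and the maximum of $c\cdot v$ over this set is at least $1$. Append zero coordinates if needed so that $n\ge r^2$. For $p\ge r$, one maximizer has magnitude $p$ on the $r^2-1$ coordinates with largest $|v_i|$, magnitude $p-r$ on the next, and zero elsewhere.

Delete all other coordinates, and negate coordinates where necessary. We may then assume that $n=r^2$, that $x,y\in[0,l]^n$, and that there is a vector $c$ with
$$0\le c_i\le p,\qquad\sum_ic_i=1/g,\qquad\sum_ic_i|v_i|\ge1.\tag{10}$$
In particular, $p\|v\|_1\ge1$.

*Identifying the limit.* Apply Lemma 2 to these reduced patterns. We have $p\|V\|_1<1$, and (7) gives $\|v\|_1\le\max\{1,\|y\|_1\}\|V\|_1$. Thus $v\to0$ and $\|y\|_1>1$. Along a subsequence,
$$x,y\to z\ne0,\qquad p(V_0,V')\to(\alpha,a),\qquad pv\to u=a-\alpha z,$$
where $\|u\|_1\ge1$. For each fixed $k$, (5) and the continuity of $\rho_k$ give
$$|\alpha|+\|a\|_1\le2\rho_k(z).$$

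Consider the additive group generated by $1,z_1,\dots,z_n$. If it were dense in $\mathbb R$, then $\rho_k(z)\to0$ as $k\to\infty$, which would force $u=0$. It therefore equals $\frac1q\mathbb Z$ for a positive integer $q$. We have $q\ge2$, since $0<\|z\|_\infty<1$. For large $k$ we have $\rho_k(z)\le1/(2q)$, and hence
$$|\alpha|+\|a\|_1\le1/q.\tag{11}$$

Each nonzero coordinate of $z$ has the form $\nu/q<1/(r-1)$, with $\nu$ a positive integer. Therefore
$$q\ge(r-1)\nu+1\ge r\sqrt\nu.$$
The difference between the last two expressions is $(\sqrt\nu-1)((r-1)\sqrt\nu-1)$, which is positive unless $\nu=1$. Thus $z_i\le q/r^2$ for every $i$, with equality only if $q=r$ and $z_i=1/r$. Summing gives $\|z\|_1\le q$. By (11),
$$1\le\|u\|_1\le\|a\|_1+|\alpha|\,\|z\|_1\le q(\|a\|_1+|\alpha|)\le1.$$
Equality holds throughout. Since $q\ge2$, this forces $a=0$, $|\alpha|=1/q$ and $\|z\|_1=q$. It follows that $q=r$ and, after exchanging $x$ and $y$ if necessary,
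$$z=(1/r,\dots,1/r),\qquad pv_i\to1/r^2\quad\text{for every }i.\tag{12}$$

*Finding a fraction.* The weighted averages $\bar x=g\,c\cdot x$ and $\bar y=g\,c\cdot y$ tend to $1/r$. For large $p$ all $v_i$ are positive, so (10) gives $\bar y-\bar x\ge g$. By (12), the interval $I=[1/\bar y,1/\bar x]$ has length $(1+o(1))/p$, and its endpoints tend to $r$.

We claim that, for large $p$, it contains a fraction with denominator at most $p$. Otherwise it lies strictly between two consecutive such fractions. If both denominators were at least $2$, their distance would be at most $1/(2(p-1))$, which is too small. So one fraction is the integer $r$ and the other is $r\pm1/p$. Then $[\bar x,\bar y]$ lies in one of the open intervals (2) and (3). This gives $\bar y-\bar x<g$, a contradiction which proves the claim.

Multiplying numerator and denominator by a suitable integer, write the fraction in $I$ as $s/b$ with $p/2<b\le p$. Then
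$$s\bar x\le b\le s\bar y,\qquad s=(r+o(1))b.$$

*Rounding.* Put $w^*=sgc$. Since $sg\le1/r+o(1)$, we have $w^*\in[0,p]^n$ for large $p$. Its coordinates sum to $s$, and $w^*\cdot x\le b\le w^*\cdot y$. The polytope
$$\Big\{w:\ \lfloor w_i^*\rfloor\le w_i\le\lceil w_i^*\rceil,\ \sum_iw_i=s\Big\}$$
contains $w^*$. Its vertices are integral: at a vertex, all coordinates except possibly one are at a bound, and the sum determines the remaining one. It therefore has integer vertices $w',w''\in[0,p]^n$ with $w'\cdot x\le b\le w''\cdot y$.

Both $(-b,w')$ and $(-b,w'')$ belong to $\mathcal W_p$, so indistinguishability gives $w'\cdot y\le b\le w''\cdot x$. The coordinates of $w''-w'$ have magnitude at most $1$ and sum to zero. Hence
$$w'\cdot v\le(w''-w')\cdot x=(w''-w')\cdot(x-z)\le\|x-z\|_1\to0.$$
On the other hand, (12) gives
$$w'\cdot v\ge s\min_iv_i\ge\frac{1+o(1)}{2r}.$$
This contradiction completes the proof. ∎

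### 5.3. A statistical view

Inequality (5) shows that a pattern with a distant indistinguishable partner must have a large covering radius. We now estimate how often this happens.

**Lemma 3.** *If $x$ is uniformly distributed in $H_{1/2}$, then for every integer $k\ge0$ and every $\rho>0$,*
$$\Pr[\rho_k(x)\ge\rho]\le\frac{3\sqrt{n+4}}{4\rho}\left(\frac2{k+1}\right)^n.$$

**Proof.** Put $h=k+1$. If $\rho>1/2$, the probability is zero. If $\rho\le1/2$ and $h\le2$, the bound exceeds $1$. We therefore assume $\rho\le1/2$ and $h\ge3$. Put $M=h\sqrt{n+4}$, so that $M^2\ge45$.

Let $U_0,\dots,U_n$ be independent, each the difference of two independent uniform elements of $\{0,\dots,k\}$. Independently, let $\tau$ have the triangular density $\rho^{-1}\max\{0,1-|t|/\rho\}$. Their Fourier transforms are
$$F(\xi)=\mathbb Ee^{2\pi i\xi U_0}=\Big|\frac1h\sum_{\nu=0}^ke^{2\pi i\nu\xi}\Big|^2,\qquad G(\xi)=\mathbb Ee^{2\pi i\xi\tau}=\Big(\frac{\sin\pi\rho\xi}{\pi\rho\xi}\Big)^2.$$
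For fixed $x$, the variable $U\cdot X+\tau$ has a continuous density $f_x$. Its transform
$$\Phi_x(\xi)=G(\xi)F(\xi)\prod_{i=1}^nF(\xi x_i)$$
is even, integrable and takes values in $[0,1]$. By Fourier inversion,
$$f_x(t)=\int_{\mathbb R}\Phi_x(\xi)\cos(2\pi t\xi)\,d\xi.\tag{13}$$

The variable $U\cdot X+\tau$ has mean zero and variance
$$\frac{h^2-1}6\|X\|_2^2+\frac{\rho^2}6\le\frac{M^2}{24}.$$
The inequality $\cos s\ge1-s^2/2$ therefore gives $\Phi_x(\xi)\ge1-\pi^2M^2\xi^2/12$. For $|t|,|\xi|\le1/2$, the cosine in (13) is nonnegative and at least $1-\pi^2\xi^2/2$. Since $\pi^2M^2/12+\pi^2/2\le M^2$, the integrand is then at least $\max\{0,1-M^2\xi^2\}$. Thus, for $|t|\le1/2$, the frequencies $|\xi|\le1/2$ contribute at least $4/(3M)$ to (13).

If $\rho_k(x)\ge\rho$, then $f_x(t)=0$ for some $|t|\le1/2$. Consequently,
$$\int_{|\xi|>1/2}\Phi_x(\xi)\,d\xi\ge\frac4{3M}.\tag{14}$$

We now average over $x$. The function $F$ is nonnegative, has period $1$, and has integral $1/h$ over a period. For $|\xi|>1/2$, this gives
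$$\mathbb E\,F(\xi x_i)=\frac1{|\xi|}\int_{-|\xi|/2}^{|\xi|/2}F(s)\,ds\le\frac{\lceil|\xi|\rceil}{|\xi|h}\le\frac2h.$$
Moreover, $\int_{\mathbb R}GF$ is the density of $U_0+\tau$ at zero, which is $1/(h\rho)$. The left side of (14) therefore has expectation at most $(2/h)^n/(h\rho)$. Markov's inequality gives the result. ∎

**Proposition 3.** *For $d>0$, let $E(p,d)$ be the set of $x\in H_{1/2}$ for which some $y\in H_{1/2}$ satisfies $x\sim_py$ and $\|x-y\|_2\ge d$. For all $n,p\ge1$,*
$$1-d(2p+1)^{n+1}\le\operatorname{vol}E(p,d)\le\frac1d\left(\frac9p\right)^{n+1}.\tag{15}$$
*In particular, let $C_1$ consist of $m$ random patterns in $H_{1/2}$, not necessarily independent, each with density at most $\kappa$. Let $0<\varepsilon<1$ and*
$$p\ge9\left(\frac{\kappa m}{\varepsilon d}\right)^{1/(n+1)}.\tag{16}$$
*Then, with probability at least $1-\varepsilon$, some $p$-network separates $C_1$ from all points of $H_{1/2}$ at distance at least $d$ from $C_1$. For a single uniform pattern, this conclusion requires $2p+1\ge((1-\varepsilon)/d)^{1/(n+1)}$.*

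**Proof.** The set $E(p,d)$ is semialgebraic and hence measurable. Take $k=\lfloor p/3\rfloor$, so that $p-2k\ge p/3$ and $k+1>p/3$. If $x\in E(p,d)$, then (7) and (5) give
$$d\le\max\{1,\sqrt n/2\}\,\|V\|_1\le\frac{3\sqrt{n+4}}p\,\rho_k(x).$$
Apply Lemma 3 with $\rho=pd/(3\sqrt{n+4})$. We obtain
$$\operatorname{vol}E(p,d)\le\frac{3(n+4)}{8d}\left(\frac6p\right)^{n+1}.$$
Since $3(n+4)/8\le(n+3)/2\le(3/2)^{n+1}$, the upper bound in (15) follows.

For the lower bound, fix $x_2,\dots,x_n$. If $x\in H_{1/2}\setminus E(p,d)$, then either $x_1>1/2-d$, or some $W\in\mathcal W_p$ with $W_1\ne0$ has different signs at $x$ and at $x+(d,0,\dots,0)$. There are at most $(2p+1)^{n+1}$ such alternatives, and each confines $x_1$ to an interval of length $d$. Integrating over the other coordinates proves the lower bound.

Under (16), the probability that $C_1$ meets $E(p,d)$ is at most $\kappa m\operatorname{vol}E(p,d)\le\varepsilon$. When it does not meet this set, Lemma 1 provides the network. For one uniform pattern, the probability of success is exactly $1-\operatorname{vol}E(p,d)$, so the last assertion follows from (15). ∎

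## 6. Examples and discussion

### 6.1. Numerical examples

Table 2 evaluates the formulas above. The entries are guarantees of existence, and no training was performed.

**Table 2.** Weight range $p$ for $d=10^{-3}$. In the last column, one class consists of $10^6$ uniform patterns in the unit cube, and $\varepsilon=0.01$.

| $n$ | Unit cube, Draghici (2002) | Unit cube, exact, Eq. (9) | Unit ball, exact | Random class, Eq. (16) |
|---|---|---|---|---|
| 16 | 2000 | 1000 | 1000 | 40 |
| 100 | 5000 | 2500 | 1000 | 12 |
| 784 | 14000 | 7000 | 1000 | 10 |

### 6.2. Discussion

For $p\ge2$, the distance (8) agrees with that of Draghici (2002) when $n\le4$. It is strictly smaller when $n\ge5$, and at most half as large when $n\ge16$. For these $p$, the earlier value $1/p$ is valid in the unit cube exactly when $n\le(4+2/p)^2$.

The size of the cube has an arithmetic effect. For large $p$, the diagonal term is asymptotic to $\sqrt n/(4p)$ when $l=1/2$. By Proposition 2, it is asymptotic to $\sqrt n/(9p)$ for every fixed $l$ strictly between $1/3$ and $1/2$.

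Draghici (2002) also raised the possibility that networks with short-cut connections do better. If later units may read the inputs, the resolution in the unit cube is exactly $1/p$ for every $n$ and every $p\ge2$. To see this, suppose $\|y-x\|_2\ge1/p$. Put $w_i=p\operatorname{sgn}(y_i-x_i)$ and $b=\lceil w\cdot x\rceil$. Then $w\cdot x\le b<w\cdot y$. A second-layer unit can make this comparison by obtaining $-b$ from constant first-layer units. Only finitely many such comparisons occur, and they can be combined as in Lemma 1. Conversely, the pairs (1) still produce identical outputs at every unit, by induction through the network, since the argument for (1) allows any integer $w_0$.

Our results concern step activations and the existence of a solution. They do not minimize the number of units or analyze a training algorithm. The proof of Proposition 2 gives no explicit value for $p_0(l)$, and the exact resolution for smaller $p$ in those cubes remains open. Proposition 3 has the optimal exponent of $d$, but we do not claim that its constant or its dependence on $m$ is optimal.

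## 7. Conclusions

For strictly layered threshold networks with integer weights and thresholds in $[-p,p]$, we have determined the resolution in the unit cube for every dimension, every range and every norm. Its Euclidean value for $p\ge2$ is $\max\{1/p,\sqrt n/(4p+2)\}$. Two configurations account for the worst case: patterns near the origin, and patterns on a diagonal near a corner of the cube. When one class consists of $m$ uniformly distributed patterns, the range $\lceil9(m/(\varepsilon d))^{1/(n+1)}\rceil$ suffices with probability at least $1-\varepsilon$, wherever the other class lies in the cube at distance at least $d$.

## References

Abou-Jaoudé, S. (2013). Forme des connexes de Farey. arXiv:1312.4306.

Beiu, V., Draghici, S., & De Pauw, T. (1999). A constructive approach to calculating lower entropy bounds. *Neural Processing Letters*, *9*(1), 1–12.

Borgs, C., Chayes, J., & Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures and Algorithms*, *19*, 247–288.

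Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, *2*, 303–314.

Dantzig, G. B. (1957). Discrete-variable extremum problems. *Operations Research*, *5*(2), 266–288.

Dirksen, S., & Mendelson, S. (2018). Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. arXiv:1805.09409.

Draghici, S. (2002). On the capabilities of neural networks using limited precision weights. *Neural Networks*, *15*, 395–414.

Draghici, S., & Sethi, I. K. (1997). On the possibilities of the limited precision weights neural networks in classification problems. *Lecture Notes in Computer Science*, *1240*, 753–762.

Frank, A., & Tardos, É. (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, *7*, 49–65.

Hardy, G. H., & Wright, E. M. (1979). *An introduction to the theory of numbers* (5th ed.). Oxford: Oxford University Press.

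Kurz, S. (2018). Bounds for the diameter of the weight polytope. arXiv:1808.03165.

Kurz, S., Napel, S., & Nohn, A. (2014). The nucleolus of large majority games. *Economics Letters*, *123*, 139–143.

Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures and Algorithms*, *12*, 51–62.

Rajput, S., Sreenivasan, K., Papailiopoulos, D., & Karbasi, A. (2021). An exponential improvement on the memorization capacity of deep threshold networks. arXiv:2106.07724.

Vershynin, R. (2020). Memory capacity of neural networks with threshold and ReLU activations. arXiv:2001.06938.
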